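# Missing saddles in complex complex landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddles of the pure spherical $p$-spin model with complex variables and complex Gaussian couplings have been counted in the annealed approximation, as a function of their complex energy and their squared norm $a$. We prove that this count cannot in general be promoted to a count in typical samples. Let $p\geq3$, and let $\kappa$, with $|\kappa|<1$, be the ratio of the pseudo-variance of the couplings to their variance. We give an explicit sufficient condition for failure at a point where the annealed complexity vanishes and the Hessian is gapless. When it holds, a neighborhood of that point contains exponentially many saddles on average, and none at all with probability exponentially close to one. Such a point exists for $p=3$, $|\kappa|=\frac34$ and $a=1.325$. Such points also exist for $p=3$ and $p=4$ whenever $|\kappa|$ is close enough to one. We do not locate the true boundary of the region where saddles exist.

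---

A rugged landscape is usually described by counting its critical points, and the most accessible count is the average, or annealed, one. For the pure spherical $p$-spin model,

$$H_0=\frac1{p!}\sum_{i_1\cdots i_p}^NJ_{i_1\cdots i_p}z_{i_1}\cdots z_{i_p},\qquad \sum_iz_i^2=N,\tag{1}$$

with real $z$ and real Gaussian $J$, the average [1] is a reliable guide. Its square matches the second moment on the exponential scale wherever it is large [2, 3]. The count concentrates at low energies [2], and at all energies above the ground state when $p\geq32$ [4].

Kent-Dobias and Kurchan [5] took $z\in\mathbb C^N$ and complex couplings with $\mathbb EJ^2=\kappa\,\mathbb E|J|^2$. They computed the annealed complexity $\Sigma$ of saddles with energy $\epsilon=H_0/N$ and squared norm $a=|z|^2/N$, and regarded it as exact for most parameters. They also noticed that the boundary $\Sigma=0$ can lie where the Hessian is gapless, and left open whether this signals an instability. Subsequent work has computed the complexity of pairs of saddles [6] and mean and joint densities of complex tensor eigenvectors [7, 8]. To our knowledge, whether $\Sigma$ is typical has remained undecided. The closest result on failure is a replica calculation for real *mixed* models [9], where a symmetry-breaking solution leaves the line of zero complexity at overlap one.

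In this paper we prove that the annealed count fails in the pure complex model, and that it does so at parameters plotted in [5]. Conditioning on one saddle creates a cluster of near-solutions whose volume is exponentially larger than the mean volume of all near-solutions with the same parameters. Typical samples cannot contain such a cluster, so they cannot contain the saddle.

Several tools are borrowed. Comparing a planted cluster with a first moment is the standard test for condensation in constraint satisfaction [10, 11]. Building a center by iteration and then taking a conditional second moment follows Bolthausen [12] and Ding and Sun [13]. Amplifying a second moment bound by concentration goes back to Frieze [14].

We first fix notation. A phase rotation of $J$ makes $0\leq\kappa<1$. A dot denotes the bilinear product and a bar denotes complex conjugation. We use the orthogonally invariant ensemble, whose covariance underlies the calculation in [5], and rescale it so that $z\cdot z=1$ and

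$$\mathbb E\,H(z)\overline{H(w)}=\frac{(z\cdot\bar w)^p}{pN},\qquad \mathbb E\,H(z)H(w)=\kappa\frac{(z\cdot w)^p}{pN}.\tag{2}$$

Equivalently, $H=\mathbf e\cdot(H_1,H_2)$, where $H_1,H_2$ are independent real $p$-spin energies and $\mathbf e=(\sqrt{1+\kappa},i\sqrt{1-\kappa})/\sqrt2$. A saddle is a solution of

$$F(z):=\nabla H(z)-\lambda z=0,\qquad z\cdot z=1.$$

In these units $a=|z|^2$ and $\lambda=\lambda_++i\lambda_-=\sqrt{2p}\,\epsilon$. Let $\mathcal N(B)$ be the number of saddles with $(a,\lambda)\in B$. For $a>1$, set

$$d=p-1,\quad b=a^2-1,\quad y=da^{d-1},\quad k=\kappa d,\quad\gamma=\frac ky,\quad\omega=\frac{db}{a^2-\gamma^2}.$$

Note that $\gamma\omega\leq d(a-a^{-1})/(a^d-a^{-d})<1$. Define also

$$\Lambda(y)=\log y+\sum_\pm\frac{\lambda_\pm^2}{y\pm k},\qquad t_\pm=\frac{y\lambda_\pm^2}{(y\pm k)^2},\qquad t=t_++t_-.\tag{3}$$

Then $\Lambda'(y)=(1-t)/y$, and $t$ is nonincreasing in $y$ for $y>k$. If $\alpha$ solves $\lambda=y\bar\alpha+k\alpha$, then $t=y|\alpha|^2$. The threshold of [5] is $t=1$, and we work throughout in the gapless region $t<1$.

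We need a rigorous form of the annealed count. Let $\mathbb P_{z,\lambda}$ be the law of $H$ conditioned on $F(z)=0$, and let $P$ be the real plane spanned by $\operatorname{Re}z$ and $\operatorname{Im}z$. Up to subexponential factors, the shell $|z|^2=a$ has volume $(\pi e/N)^Nb^{N/2}$. The density of $F(z)$ at zero is $(N/\pi)^N(a^{2d}-\kappa^2)^{-N/2}e^{-NQ}$, with

$$Q=\max_v\left\{2\operatorname{Re}(\lambda\,v\cdot z)-\tfrac N2\operatorname{Var}\big(2\operatorname{Re}v\cdot\nabla H(z)\big)\right\}.\tag{4}$$

In terms of the maximizer $v=v_1z+v_2\bar z$, we have $Q=\operatorname{Re}(\lambda\,v\cdot z)$, and the conditional mean of $H$ is

$$H_*(w)=\kappa(w\cdot z)^d(w\cdot v)+(w\cdot\bar z)^d(w\cdot\bar v).$$

Solving $\nabla H_*(z)=\lambda z$ gives

$$\bar v_2=\frac{a\omega}{by}\left(\frac{\lambda_+}{1+\gamma\omega}+\frac{i\lambda_-}{1-\gamma\omega}\right),\qquad pv_1=-\frac{\kappa\bar v_2}{a^d}-\frac{dv_2}a.\tag{5}$$

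The Jacobian in the Kac–Rice formula is $a|\det M|^2$, where $M$ is the form $\nabla^2H(z)-\lambda$ on the tangent space $\{v:v\cdot z=0\}$. Under $\mathbb P_{z,\lambda}$, apart from one row and column,

$$M=\sqrt{\tfrac{y+k}2}\,X_1+i\sqrt{\tfrac{y-k}2}\,X_2-\lambda,$$

with $X_1,X_2$ independent GOE matrices. These converge to free semicircular elements [15]. The Brown measure of the limit of $M+\lambda$ is uniform on the ellipse with semi-axes $(y\pm k)/\sqrt y$ [16]. For $t<1$, the integral of $\log|\cdot-\lambda|^2$ against this measure is $\Lambda(y)-1$.

It follows that $N^{-1}\mathbb E\log\det(M^\dagger M+\eta)$ has a limit, which decreases to $\Lambda(y)-1$ as $\eta\downarrow0$. This log-determinant is a Lipschitz function of the underlying standard Gaussians, with a constant independent of $N$. Gaussian concentration therefore gives $\mathbb E|\det M|^{2j}\leq e^{jN[\Lambda(y)-1]+o(N)}$ for $j=1,2$.

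For a matching lower bound, note that $H$ has an independent circularly symmetric summand, because $\kappa<1$. The Hessian of this summand on the Hermitian complement of $z$ is independent of $F(z)$. The tangent space projects onto that complement with singular values at least $1/a$. For small $\eta$ we may thus write $M=M'+\eta X$, where $X$ is an independent circular complex symmetric Gaussian matrix with off-diagonal variance $1/N$.

Diagonalize $M'$ by Takagi's factorization, which preserves the law of $X$. The principal minors of $X$ are orthogonal, and those of size $j$ have mean square at least $j!/N^j\geq e^{-N\eta}\eta^j$. Hence $\mathbb E_X|\det M|^2\geq e^{-N\eta}\det(M'^\dagger M'+\eta^3)$. Jensen's inequality and $\eta\downarrow0$ give the lower bound.

All these estimates are locally uniform in $(a,\lambda)$. Let $B$ be a ball whose closure lies in $\{a>1,\ t<1\}$, and let $\mathcal A$ be any event. The Kac–Rice formula and the Cauchy–Schwarz inequality give

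$$\mathbb E\mathcal N(B)=e^{N\sup_B\Sigma+o(N)},\qquad \mathbb E[\mathcal N(B)1_{\mathcal A}]\leq e^{N\sup_B\Sigma+o(N)}\sup_{(|z|^2,\lambda)\in B}\mathbb P_{z,\lambda}(\mathcal A)^{1/2},\tag{6}$$

where

$$\begin{aligned}\Sigma&=\frac12\log\frac b{a^{2d}-\kappa^2}+\Lambda(y)-Q\\&=\frac12\log(d\omega)-\left[\omega-1+\frac{\omega(1-\gamma^2)}{pb}\right]\sum_\pm t_\pm\frac{1\pm\gamma}{1\pm\gamma\omega}.\end{aligned}\tag{7}$$

This is the complexity $f(a)$ of [5].

The slope $\Sigma'=\partial_a\Sigma$ at fixed $\lambda$ will decide the matter. The tangent vector $n=\bar z-az$ satisfies $n\cdot z=0$ and $n\cdot\bar z=n\cdot n=-b$. By homogeneity, $(\nabla^2H_*(z)-\lambda)(n,z)=0$. By (5),

$$m:=(\nabla^2H_*(z)-\lambda)(n,n)=b(1-\omega)\left(\frac{\lambda_+}{1+\gamma\omega}+\frac{i\lambda_-}{1-\gamma\omega}\right).\tag{8}$$

Moving $z$ along $n$ changes $a$ at the rate $-2b$, so differentiating (4) at its maximizer gives $Q'=\operatorname{Re}(v_2m)/b$. We also have

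$$\tfrac a2\,\partial_a\log\omega=\frac{1-\gamma^2\omega}b=d-1+\frac{a^2(1-\omega)}b$$

and $(1\pm\gamma\omega)^2-\omega(1\pm\gamma)^2=(1-\omega)(1-\gamma^2\omega)$. Together these give

$$a\Sigma'=\frac{1-\gamma^2\omega}b\left[1-t+a^2(1-\omega)^2\sum_\pm\frac{t_\pm}{(1\pm\gamma\omega)^2}\right]>0.\tag{9}$$

Our result is that the gapless annealed boundary is wrong wherever this slope is small enough.

**Theorem.** *Let $p\geq3$ and $0\leq\kappa<1$. Suppose that $a>1$ and $\lambda\in\mathbb C$ satisfy*

$$t<1,\qquad\Sigma=0,\qquad\frac{a\Sigma'}{(p-2)(1-t)}\leq1.49.\tag{10}$$

*Then for every sufficiently small ball $B$ centered at $(a,\lambda)$ there is an $A>0$ such that, for all large $N$,*

$$\mathbb E\mathcal N(B)\geq e^{AN}\qquad\text{and}\qquad\mathbb P\big(\mathcal N(B)>0\big)\leq e^{-AN}.$$

Points satisfying (10) are exhibited after the proof. The first inequality follows from (6) and $\Sigma'>0$. For the second, fix $z$ with $z\cdot z=1$ and $|z|^2=a$, and put

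$$u=\tfrac45,\qquad\sigma=\frac{d-1}{2a},\qquad h=(1-t)\sigma,\qquad\mu=\frac{\Sigma'}h\in(0,2.98].$$

The quantity

$$\Gamma=h\left[1-u+2\sqrt{(2u+u^2)\mu}-(1+u)\mu\right]\tag{11}$$

is positive, because the bracket is concave in $\mu$, equals $0.2$ at $\mu=0$, and exceeds $0.003$ at $\mu=2.98$. Let $\delta>0$ be the squared radius of the cluster to be built, and set

$$\Delta=2\delta\sqrt{(2u+u^2)/\mu},\qquad a_c=a-\Delta+u\delta,\qquad a'=a_c+\delta,\qquad\eta=\delta^{5/4}.$$

From here on $\delta$ is small and fixed as $N\to\infty$. Constants in estimates such as $O(\delta)$ depend only on $p,\kappa,a,\lambda$.

We measure near-solutions by the orthogonally invariant quantity

$$Z_\eta=\int_\Omega\phi_\eta(F(w))\,dw,\qquad\phi_\eta(F)=\left(\frac N{\pi\eta^2}\right)^Ne^{-N|F|^2/\eta^2}.$$

Here $\Omega\subset\mathbb C^N$ is the set where $w\cdot w$ and $|w|^2$ are within $\delta^{3/2}$ of $1$ and $a'$, respectively. The mean of $\phi_\eta(F)$ is the density at zero of $F$ plus a white noise of variance $\eta^2/N$ per coordinate. The exponents of this density and of the shell volume are smooth in $(w\cdot w,|w|^2,\eta^2)$, so

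$$\mathbb EZ_\eta\leq e^{N[V+O(\delta^{3/2})]},\qquad V=1+\Sigma(a',\lambda)-\Lambda(da'^{\,d-1}).\tag{12}$$

The main work is to prove that a planted saddle can produce more than this:

$$\mathbb P_{z,\lambda}\left(Z_\eta\geq e^{N[V+\Gamma\delta-O(\delta^{3/2})]}\right)\geq e^{-o(N)}.\tag{13}$$

Let us first deduce the theorem from (13). Represent $H$ by its vector of standard Gaussian coefficients. For a small constant $A_0>0$, moving this vector by at most $2A_0\sqrt N$ changes $F$ by at most $\delta^2\eta$ throughout $\Omega$. With $\tilde\eta^2=(1+\delta^2)\eta^2$, the new value $\tilde F$ satisfies $\phi_{\tilde\eta}(\tilde F)\geq e^{-2N\delta^2}\phi_\eta(F)$. For small $\delta$, the event

$$\mathcal A=\{Z_{\tilde\eta}<e^{N[V+\Gamma\delta/2]}\}$$

is therefore at distance at least $2A_0\sqrt N$ from the event in (13).

Under $\mathbb P_{z,\lambda}$ the coefficients are standard Gaussian on an affine subspace. By Gaussian concentration and (13), they lie within $A_0\sqrt N$ of the event in (13), except with exponentially small probability.

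This extends to nearby $(z',\lambda')$. The linear map from the coefficients to $\sqrt N\nabla H(z)$ is Lipschitz in $z$, and its singular values are bounded above and below uniformly in $N$. Couple $\mathbb P_{z,\lambda}$ and $\mathbb P_{z',\lambda'}$ by projecting one Gaussian vector onto both affine subspaces, each of codimension $2N$. Except with probability $e^{-N}$, the two projections differ by $O(\sqrt N)(|z-z'|+|\lambda-\lambda'|)$. By orthogonal invariance there is thus an $A_1>0$ with $\mathbb P_{z',\lambda'}(\mathcal A)\leq e^{-A_1N}$ for all $(|z'|^2,\lambda')$ in a fixed neighborhood of $(a,\lambda)$.

Take $B$ inside this neighborhood and so small that $\sup_B\Sigma<A_1/4$. Then

$$\mathbb P(\mathcal N(B)>0)\leq\mathbb P(\mathcal A^c)+\mathbb E[\mathcal N(B)1_{\mathcal A}].$$

The first term is exponentially small by Markov's inequality and (12), which also holds for $\tilde\eta$. The second is exponentially small by (6). It remains to prove (13).

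We begin by describing the landscape as seen from the planted saddle. Write $w^d$ for $w^{\otimes d}$ and $w^{d-1}v$ for the symmetrized product. Starting from $E_0=P$, reveal the gradients of $H_1$ and $H_2$ at all points of the real space $E_j$. Let $E_{j+1}$ be the span of $E_j$ and these gradients. This reveals exactly the components of the couplings with at most one index outside $E_j$. The other components remain independent and unconditioned.

The parts of the gradients orthogonal to $E_j$ form a linear map on $\operatorname{Sym}^dE_j\otimes\mathbb R^2$. For $j\geq1$ this map vanishes on $\operatorname{Sym}^dE_{j-1}\otimes\mathbb R^2$. For $j=0$ the conditioning makes it vanish on the real and imaginary parts of $z^d\otimes\mathbf e$. On the orthogonal complement it has independent Gaussian entries of variance $1/N$, so it is asymptotically an isometry. The finitely many coefficients of $H|_{E_{j+1}}$ with two or more indices outside $E_j$ tend to zero, and $H|_P$ tends to $H_*$.

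The limit is therefore deterministic. Define real spaces $P=\mathcal K_0\subset\mathcal K_1\subset\cdots$ by adjoining at each step an isometric copy of the orthogonal complement just described, and let $\mathcal K$ be the completion of their union. The copies define a partial isometry

$$L:\operatorname{Sym}^d\mathcal K\otimes\mathbb R^2\to\mathcal K\ominus P.$$

The projection $\Pi=L^TL$ removes only the real and imaginary parts of $z^d\otimes\mathbf e$. We complexify all spaces and maps. For each $j$, Gram–Schmidt identifies $E_j$ isometrically with $\mathcal K_j$ in such a way that the coefficients of $H|_{E_j}$ converge in probability to those of $H_*(w)+w\cdot L(w^d\otimes\mathbf e)$. Since $\nabla H(E_j)\subset E_{j+1}$, the vector $F(w)$ also converges for each $w\in\mathcal K_j$. Its limit is given by

$$v\cdot F(w)=v\cdot\big[\nabla H_*(w)-\lambda w+L(w^d\otimes\mathbf e)\big]+L^Tw\cdot(d\,w^{d-1}v\otimes\mathbf e).\tag{14}$$

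The slope (9) has a geometric meaning in this space. Put $U=\Pi(d\,z^{d-1}n\otimes\mathbf e)$. All products of such tensors follow by differentiating $w^d\cdot w'^d=(w\cdot w')^d$. Subtracting the projection onto $z^d\otimes\mathbf e$ and its conjugate gives

$$|U|^2=\frac{yb}a(1-\gamma^2\omega),\qquad U\cdot U=-kb(1-\omega).$$

By (8), the real and imaginary parts of $m+\alpha\,U\cdot U$ are $b(1-\omega)(1-\gamma^2\omega)\lambda_\pm/[(1\pm\gamma)(1\pm\gamma\omega)]$. Hence (9) reads

$$b^2\Sigma'=(1-t)\frac{|U|^2}y+\frac{|m+\alpha\,U\cdot U|^2}{|U|^2}.\tag{15}$$

We now construct the center $c$ of the cluster, a point near $z$ that solves the saddle equation up to $O(\delta^{3/2})$. Let

$$\beta=\frac\Delta{2b},\qquad\beta'=-\beta\sqrt{\frac y{1-t}}\;\frac{m+\alpha\,U\cdot U}{|U|^2},\qquad\zeta=z+\beta n.$$

Then $\zeta\cdot\zeta=1+O(\delta^2)$ and $|\zeta|^2=a_c-u\delta+O(\delta^2)$. Put $y_c=da_c^{d-1}$ and $\theta=1-\sigma\delta/2$, and define $\tau$ and $\rho$ by

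$$\lambda=\frac{\sqrt{y_c}}\theta\,\bar\tau+\frac{\theta k}{\sqrt{y_c}}\,\tau,\qquad\rho=\sqrt{1-|\tau|^2}.\tag{16}$$

Thus $\tau=\sqrt y\,\alpha+O(\delta)$ and $\rho^2=1-t+O(\delta)$. We seek $c=\zeta+\xi$, where $\xi$ and an auxiliary vector $\chi$ lie in $\mathcal K\ominus P$ and solve

$$\begin{gathered}\begin{pmatrix}\xi\\\chi\end{pmatrix}=\theta\,\mathsf U\begin{pmatrix}f\\g\end{pmatrix},\qquad\mathsf U=\begin{pmatrix}\tau&\rho\\-\rho&\bar\tau\end{pmatrix},\\ f=\frac{L(c^d\otimes\mathbf e)}{\sqrt{y_c}},\qquad g=\frac{L(\beta'\bar U+d\,\bar c^{\,d-1}\chi\otimes\bar{\mathbf e})}{\sqrt{y_c}}.\end{gathered}\tag{17}$$

The matrix $\mathsf U$ is unitary.

Iterate (17) from $\xi_0=\chi_0=0$. The projection of the output onto $\mathcal K_{j+1}$ depends only on the projection of the input onto $\mathcal K_j$. By induction, the step from $j$ to $j+1$ only adds components in $\mathcal K_{j+1}\ominus\mathcal K_j$. Therefore $\nu_j=(|\xi_j|^2+|\chi_j|^2)/2$ is nondecreasing, and each Hermitian or bilinear product of the two vectors changes by at most $2(\nu_{j+1}-\nu_j)$.

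Suppose $\nu_j\leq\delta$, and let $\mathsf h$ and $\mathsf b$ be the Hermitian and bilinear Gram matrices of $(\xi_j,\chi_j)$. Up to $O(\delta^2)$, one step acts on them by

$$\mathsf h\mapsto\mathsf U\begin{pmatrix}\mathsf h_{11}&\gamma\mathsf h_{12}\\\gamma\mathsf h_{21}&\mathsf h_{22}\end{pmatrix}\mathsf U^\dagger,\qquad\mathsf b\mapsto\mathsf U\begin{pmatrix}\gamma\mathsf b_{11}&\mathsf b_{12}\\\mathsf b_{12}&\gamma\mathsf b_{22}\end{pmatrix}\mathsf U^T,$$

where $\mathsf U$ may be evaluated at $\delta=0$. The first map preserves the trace, so $\nu_{j+1}-\nu_j=O(\delta^2)$. The pair $(\mathsf h,\mathsf b)$ is thus fixed up to $O(\delta^2)$, and so lies within $O(\delta^2)$ of the fixed space of these linear maps.

Since $\gamma<1$, comparing Frobenius norms shows that a fixed point has $\mathsf h_{12}=\mathsf b_{11}=\mathsf b_{22}=0$. Then $\rho\neq0$ forces $\mathsf h_{11}=\mathsf h_{22}$, and $\mathsf b_{12}=(2t-1)\mathsf b_{12}$ forces $\mathsf b_{12}=0$. Consequently

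$$\mathsf h=\nu_j\,\mathrm{Id}+O(\delta^2),\qquad\mathsf b=O(\delta^2).\tag{18}$$

With (18) we can compute the norms to the next order:

$$\begin{aligned}|f|^2&=\beta^2|U|^2/y+|\xi_j|^2+\sigma(\nu_j^2-2u\delta\nu_j)+O(\delta^3),\\|g|^2&=|\beta'|^2|U|^2/y+|\chi_j|^2+2\sigma(\nu_j^2-u\delta\nu_j)+O(\delta^3).\end{aligned}$$

By (15), the two source terms add up to $\beta^2b^2\Sigma'/(1-t)=\sigma(2u+u^2)\delta^2$. Multiplying the sum of the two lines by $\theta^2$ gives

$$2(\nu_{j+1}-\nu_j)=\sigma(\nu_j-u\delta)\big(3\nu_j-(2+u)\delta\big)+O(\delta^3).\tag{19}$$

Because $u<1$, the roots of the quadratic satisfy $u\delta<(2+u)\delta/3<\delta$. The left side of (19) is nonnegative, so $\nu_j$ cannot lie between the roots, except within $O(\delta^2)$ of one of them. Its steps are $O(\delta^2)$, too short to cross the interval. The iteration therefore stays bounded and converges to a solution of (17), which obeys (18) with $\nu=u\delta+O(\delta^2)$. In particular, $c\cdot c=1+O(\delta^2)$ and $|c|^2=a_c+O(\delta^2)$.

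To evaluate $F(c)$, insert into (14) the expression

$$L^Tc=\frac\theta{\sqrt{y_c}}\left[\tau\,\Pi(c^d\otimes\mathbf e)+\rho\,(\beta'\bar U+d\,\bar c^{\,d-1}\chi\otimes\bar{\mathbf e})\right].$$

By (18), the component of $F(c)$ orthogonal to $P$ is

$$\sqrt{y_c}\,f+\frac\theta{\sqrt{y_c}}(k\tau\xi+y_c\rho\chi)-\lambda\xi+O(\delta^{5/2}).$$

Since $f=(\bar\tau\xi-\rho\chi)/\theta$, the terms in $\xi$ cancel by (16), leaving $\sqrt{y_c}\,\rho(\theta-\theta^{-1})\chi+O(\delta^{5/2})$. For $v\in\{z,n\}$ we find

$$v\cdot F(c)=\beta(\nabla^2H_*(z)-\lambda)(n,v)+\left(\alpha\beta U+\sqrt{\tfrac{1-t}y}\,\beta'\bar U\right)\cdot(d\,z^{d-1}v\otimes\mathbf e)+O(\delta^2).$$

The explicit terms vanish separately for $v=z$. They cancel for $v=n$ by the choice of $\beta'$.

Finally, replace $c$ by a sufficiently late iterate, lying in some $\mathcal K_j$, and rescale it by $1+O(\delta^2)$ so that $c\cdot c=1$. Write $F(c)=F_1+F_2$, where $F_2$ is the projection onto the span $P_c$ of $c$ and $\bar c$. Then (18) gives

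$$|c|^2=a_c+O(\delta^2),\qquad|F_1|^2=uy\sigma h\delta^3+O(\delta^{7/2}),\qquad|F_2|=O(\delta^2).\tag{20}$$

At finite $N$, with probability tending to one, we have thus found a point $c$ obeying (20). Both $c$ and $F(c)$ lie in the space $E=E_{j+1}$, whose dimension does not grow with $N$. We condition on all components of the couplings with at most one index outside $E$.

The cluster consists of the points $c+\sqrt\delta\,x$ with $x\perp E$, $|x|=1$ and $x\cdot x=0$. They lie in $\Omega$. The component of $F$ in $E$ at such a point is

$$F_1+F_2+G(x)+R(x)+S(x).$$

Here $G$ is linear in $x$, while $R\in P_c$ and $S\in E\ominus P_c$ collect the terms of higher degree. Add the white noise associated with $\phi_\eta$ to the component of $F$ orthogonal to $E$, and write the sum as $\sqrt\delta\,(\Phi(x)-\lambda x)$.

The field $\Phi$ is centered and Gaussian. With $q=x\cdot\bar x'$ and $s=x\cdot x'$, its covariances are

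$$\begin{aligned}N\,\mathbb E\,\Phi_i(x)\overline{\Phi_j(x')}&=C(q)\delta_{ij}+C'(q)\,\bar x'_ix_j,& C(q)&=\frac{(|c|^2+\delta q)^d-|c|^{2d}}\delta,\\ N\,\mathbb E\,\Phi_i(x)\Phi_j(x')&=\tilde C(s)\delta_{ij}+\tilde C'(s)\,x'_ix_j,&\tilde C(s)&=\kappa\frac{(1+\delta s)^d-1}\delta.\end{aligned}\tag{21}$$

In addition, the noise, taken independent for the two points, raises each diagonal coefficient $C(1)$ to $y_1=C(1)+\eta^2/\delta$. Writing $C(q)=\sum_jC_jq^j$, we have

$$C_2=y\sigma\delta+O(\delta^2),\qquad y_1=y_c(1+\sigma\delta)+O(\delta^{3/2}).$$

The vector $S$ depends only on components with exactly one index in $E\ominus P_c$, so it is independent of $\Phi$ and $R$. Its coordinates are independent, with covariance $\delta[C(q)-C_1q]/N$ and pseudo-covariance $\delta[\tilde C(s)-ks]/N$.

Let $Y$ be the surface integral over the cluster of $\phi_\eta$, applied to the component of $F$ orthogonal to $E$, restricted to points where $|G|$, $|R|$ and $|S+F_1|$ are all at most $N^{-1/4}$. The density of $\Phi(x)$ at $\lambda x$ is $(N/\pi)^Ne^{-N\Lambda(y_1)+o(N)}$, and the optimal multiplier, as in (4), is proportional to $\bar x$. The restriction on $S$ has probability $e^{-NI+o(N)}$, where

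$$I=\frac{|F_1|^2}{\delta\,[C(1)-C_1]}=uh\delta+O(\delta^{3/2}).$$

The other two restrictions cost nothing. The map $G$ is fixed by the conditioning, has bounded rank, and with probability tending to one has bounded norm. It is therefore small at all but a vanishing fraction of the points. The covariances of $R(x)$ with $\bar x\cdot\Phi(x)$ and its conjugate contain a factor $x\cdot x=0$. Given $\Phi(x)=\lambda x$, the vector $R(x)$ thus still has mean zero and variance $O(1/N)$. Hence

$$\frac1N\log\mathbb EY=1-\Lambda(y_1)-I+o(1)=V+\Gamma\delta+O(\delta^{3/2}).\tag{22}$$

The second equality uses $\Lambda(da'^{\,d-1})-\Lambda(y_1)=h\delta+O(\delta^{3/2})$ and $\Sigma(a',\lambda)=\mu h[(1+u)\delta-\Delta]+O(\delta^2)$.

We turn to the second moment of $Y$. Write $q=re^{i\vartheta}$ and introduce the modes

$$x_\pm=\frac{x\pm e^{i\vartheta}x'}{\sqrt{2(1\pm r)}},\qquad\Phi_\pm=\frac{\Phi(x)\pm e^{i\vartheta}\Phi(x')}{\sqrt{2(1\pm r)}},\qquad s_\pm=|x_\pm\cdot x_\pm|=\frac{|s|}{1\pm r}.$$

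The $x_\pm$ are unit vectors with $x_+\cdot x_-=x_+\cdot\bar x_-=0$. For independent uniform $x$ and $x'$, the density of $(q,s)$ is a polynomial factor times the Gram determinant $\prod_\pm(1\pm r)^2(1-s_\pm^2)$, raised to the power $N/2-O(1)$. The $O(1)$ is harmless, since the noise keeps the rest of the integrand within exponential bounds. The factors $1\pm r$ cancel against the Jacobian of the change to $\Phi_\pm$.

The correlation between $\operatorname{Re}\bar F_1\cdot S(x)$ and $\operatorname{Re}\bar F_1\cdot S(x')$ is at most $r^2+|s|^2$. Dropping the restrictions on $G$ and $R$, we obtain

$$\begin{gathered}\frac1N\log\mathbb EY^2\leq2+\sup_{q,s}\left[\mathcal E-\frac{2I}{1+r^2+|s|^2}\right]+o(1),\\\mathcal E=\frac12\sum_\pm\log(1-s_\pm^2)-\frac12\log\det\mathsf C-Q_2.\end{gathered}\tag{23}$$

Here $\mathsf C/N$ is the covariance of $(\Phi_+,\bar\Phi_+,\Phi_-,\bar\Phi_-)$ along one real direction orthogonal to $x$ and $x'$, and $NQ_2$ is the Gaussian cost of $\Phi_\pm=\lambda x_\pm$. We need a bound on $\mathcal E$ that is uniform in $(q,s)$, including as $r\to1$.

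Consider first $\mathsf C$. Put

$$\Theta=\frac{\eta^2}\delta+\sum_{j\geq2}C_j(1-\operatorname{Re}q^{j-1}),\qquad D=\frac{2r^2\Theta}{1-r^2},\qquad\ell=\log\left(1+\frac Dy\right),$$

so that $C_2(1-r)\leq\Theta=O(\delta)$. By (21), the variances of the two modes are

$$y_\pm=y_1\mp\frac{r\Theta}{1\pm r}\geq C_1,\qquad y_++y_-=2y_1+D.$$

Their pseudo-variances are $(k+O(\delta))\,x_\pm\cdot x_\pm$, and their mixed pseudo-covariance vanishes. Their mixed covariance has modulus

$$y_\times=\frac r{\sqrt{1-r^2}}\Big|\sum_{j\geq2}C_j\operatorname{Im}q^{j-1}\Big|.$$

In the unit disk $(\operatorname{Im}w)^2\leq2(1-\operatorname{Re}w)$, so Cauchy–Schwarz gives $y_\times^2=O(\delta D)$. Since $y_-\geq y_1+D$, both $y_\times^2/y_-$ and $(y_1-y_+)^2$ are $O(\delta\min(1,D))$, and hence $O(\delta\ell)$. The eigenvalues of the diagonal blocks of $\mathsf C$ are comparable to $y_\pm$, so a Schur complement gives

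$$\log\det\mathsf C=\sum_\pm\log(y_\pm^2-k^2s_\pm^2)+O(\delta s_-^2+\delta\ell).\tag{24}$$

To bound $Q_2$ we first solve a problem with a single mode. In this paragraph only, $y\geq C_1$ is a free variable, $\gamma$, $t$ and $\alpha$ are the corresponding functions of $y$, and $x$ is a unit vector with $|x\cdot x|=s<1$. Let

$$Q(y,s)=\max_v\left\{2\operatorname{Re}(\lambda\,v\cdot x)-y\big(|v|^2+|v\cdot\bar x|^2\big)-k\operatorname{Re}\big[(x\cdot x)(v\cdot v)+(v\cdot x)^2\big]\right\}.$$

Opposite phase rotations of $x$ and $v$ make $x\cdot x=s$. The maximizer is then

$$v=\alpha_s\bar x-\tfrac s2(\alpha_s+\gamma\bar\alpha_s)x,\qquad\text{where}\quad\lambda=y(1-\gamma^2s^2)\bar\alpha_s+k(1-s^2)\alpha_s.$$

Uniformly in $y$ and $s$, it satisfies $v\cdot\bar x=O(s)$, $v\cdot v=O(s)$ and $v\cdot x=\alpha+O(s^2)$. Its value obeys

$$Q(y,0)-Q(y,s)=\frac{(1-\gamma^2)s^2}2\sum_\pm\frac{t_\pm}{1\mp\gamma s^2}\leq\frac t2\log\frac{1-\gamma^2s^2}{1-s^2}.$$

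The inequality holds because the logarithmic mean of $1-\gamma^2s^2$ and $1-s^2$ is at most their arithmetic mean, which is at most $1-\gamma s^2$. Now $Q(y,0)=\Lambda(y)-\log y$, and $t$ and $\gamma$ are bounded away from one. There is therefore an $A_2>0$, independent of $\delta$, with

$$\frac12\log\frac{1-s^2}{y^2-k^2s^2}-Q(y,s)\leq-\Lambda(y)-2A_2s^2.\tag{25}$$

Let $v_\pm$ be these maximizers for $(y_\pm,x_\pm)$, and write

$$T=\sum_\pm v_\pm\cdot\Phi_\pm=v\cdot\Phi(x)+v'\cdot\Phi(x').$$

As in (4),

$$Q_2\geq2\operatorname{Re}\Big(\lambda\sum_\pm v_\pm\cdot x_\pm\Big)-N\,\mathbb E|T|^2-N\operatorname{Re}\mathbb ET^2.$$

Suppose for a moment that $C'$ and $\tilde C'$ in (21) are replaced by the constants $C_1$ and $k$. The two modes lie in orthogonal planes, so they decouple. Since $C_1\leq y_\pm$, the right side is then at least $\sum_\pm Q(y_\pm,s_\pm)-O(\delta s_-^2)$.

Two remainders are left. The first has coefficients $C'-C_1=O(\delta)$, each multiplying two products of $v$ or $v'$ with $\bar x$ or $\bar x'$, one of them conjugated. Up to phases these products are $\frac12(v_+\cdot\bar x_+\pm v_-\cdot\bar x_-)=O(s_-)$. The second has coefficient $\tilde C'(s)-k=O(\delta)$ and multiplies $(v\cdot x')(v'\cdot x)$. Each of these two factors has modulus

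$$\tfrac12|v_+\cdot x_+-v_-\cdot x_-|=O\big(s_-^2+\min(1,y_--y_+)\big),$$

whose square is $O(s_-^2+\ell)$. Therefore

$$Q_2\geq\sum_\pm Q(y_\pm,s_\pm)-O(\delta s_-^2+\delta\ell).\tag{26}$$

Finally, $\Lambda'=(1-t)/y$ with $t$ nonincreasing, and $y_-=y_1+(y_1-y_+)+D$. Together with $(y_1-y_+)^2=O(\delta\ell)$, this gives

$$\Lambda(y_+)+\Lambda(y_-)-2\Lambda(y_1)\geq(1-t-O(\delta))\,\ell.$$

Combining this with (24)–(26) and $D\geq2C_2r^2/(1+r)$, we find for small $\delta$ that

$$\mathcal E+2\Lambda(y_1)\leq-(1-O(\delta))\frac{2h\delta r^2}{1+r}-A_2|s|^2.\tag{27}$$

The remaining term in (23) exceeds $-2I$ by at most $2I[r^2/(1+r^2)+|s|^2]$. For small $\delta$ this excess is absorbed by (27), because $I=uh\delta+O(\delta^{3/2})$ and

$$u=\frac45<2\sqrt2-2=\min_{0\leq r\leq1}\frac{1+r^2}{1+r}.$$

Thus $\mathbb EY^2\leq e^{o(N)}(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\geq\frac12\mathbb EY$ with probability $e^{-o(N)}$.

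A net argument bounds the first two derivatives of $H$ on any fixed ball, except with probability $e^{-N}$. Thickening the cluster, which has bounded codimension, to a tube of radius $1/N$ then gives

$$Z_\eta\geq Y\,e^{-N|F_2|^2/\eta^2-o(N)}\geq Y\,e^{-N\,O(\delta^{3/2})}.$$

With (22) this proves (13), and completes the proof of the theorem. $\square$

Condition (10) can be checked by hand from (7) and (9). We take $\lambda$ imaginary, so that $t=t_-$.

Consider first $p=3$, $\kappa=\frac34$ and $a=1.325$. Up to the phase of $\kappa$, these are the parameters of Fig. 4(b) in the December 2020 version of [5]. To the digits shown,

$$\gamma=0.56604,\qquad\omega=1.05297,\qquad\Sigma=0.37238-0.39601\,t.$$

The complexity vanishes at $t=0.940$, or $|\epsilon|=0.280$, and there

$$\frac{a\Sigma'}{(p-2)(1-t)}=1.29<1.49.$$

Near this energy, the region of positive complexity in that figure includes points around which a typical sample has no saddle.

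The failure persists for couplings arbitrarily close to real. Put $a=e^x$ and $\kappa=\exp[-\frac45d(d-1)x^2]$, and let $x\downarrow0$. In units of $(d-1)x$, the quantities $1-\gamma$, $\omega-1$, $1-\gamma\omega$ and $1-\gamma^2\omega$ tend to $1$, $\frac15$, $\frac45$ and $\frac95$. On the boundary $\Sigma=0$ it follows that

$$t\to\frac{2p\log(p-1)}{5(p-2)},\qquad\frac{a\Sigma'}{(p-2)(1-t)}\to\frac9{10}\left[1+\frac t{16(1-t)}\right].$$

These limits are $0.832$ and $1.18$ for $p=3$, and $0.879$ and $1.31$ for $p=4$. For both models, the annealed count therefore fails at every $|\kappa|<1$ sufficiently close to one.

The Bézout count of all saddles is untouched by this result, and so are the results for real critical points [1–4]. What fails is the extension of the latter to the whole complex landscape: a positive annealed complexity does not imply that saddles exist. The center (17) can be built for every $u<1$, and only the second moment requires $u<2\sqrt2-2$. Since (11) vanishes at $u=1$ and $\mu=3$, we expect, but have not proved, that $1.49$ can be replaced by any number below $\frac32$. The natural next problem is to find the quenched boundary, which presumably requires counting clusters of saddles.

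---

[1] A. Auffinger, G. Ben Arous, and J. Černý, *Random matrices and complexity of spin glasses*, Commun. Pure Appl. Math. **66**, 165 (2013).

[2] E. Subag, *The complexity of spherical p-spin models – a second moment approach*, arXiv:1504.02251.

[3] A. Auffinger and J. Gold, *The number of saddles of the spherical p-spin model*, arXiv:2007.09269.

[4] E. Subag and O. Zeitouni, *Concentration of the complexity of spherical pure p-spin models at arbitrary energies*, arXiv:2109.03163.

[5] J. Kent-Dobias and J. Kurchan, *Complex complex landscapes*, arXiv:2012.06299; Phys. Rev. Research **3**, 023064 (2021).

[6] J. Kent-Dobias and J. Kurchan, *Analytic continuation over complex landscapes*, arXiv:2204.06072.

[7] S. Majumder and N. Sasakura, *Three cases of complex eigenvalue/vector distributions of symmetric order-three random tensors*, arXiv:2408.01030.

[8] N. Sasakura, *Joint distributions of eigenvectors of symmetric random tensors*, arXiv:2605.09804.

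[9] J. Kent-Dobias, *When is the average number of saddle points typical?*, arXiv:2306.12752.

[10] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS (2008).

[11] A. Coja-Oghlan and L. Zdeborová, *The condensation transition in random hypergraph 2-coloring*, SODA (2012).

[12] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. **325**, 333 (2014); *A Morita type proof of the replica-symmetric formula for SK* (2018).

[13] J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, STOC (2019).

[14] A. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

[15] D. Voiculescu, *Limit laws for random matrices and free products*, Invent. Math. **104**, 201 (1991).

[16] P. Biane and F. Lehner, *Computation of some examples of Brown's spectral measure in free probability*, arXiv:math/9912242, Example 5.3.
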